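# Exact P-Value Exponents of Interpoint Distance Based Two Sample Tests in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential order of the permutation P-value of interpoint distance tests when the total sample size $N$ and the dimension $p$ diverge with $N=o(p)$. The tests include energy distance with the $L^2$- or $L^1$-norm and maximum mean discrepancy with Gaussian or Laplacian kernel. Under local alternatives of strength $\lambda$, the P-value is $\exp\{-NI(\lambda)+o_P(N)\}$, where $I$ is the limiting mutual information of a spiked Wigner model. The normal approximation gives the right exponent up to a critical strength and is exponentially too small beyond it. For equal sample sizes the transition occurs at the P-value $e^{-N/4}$. For Gaussian shifts of unknown direction, no valid test has a better exponent, and the condition $N=o(p)$ is sharp. The proof rests on a universality theorem for spin glasses whose couplings are a kernel evaluated at independent observations.

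## 1. Introduction

A single study often contains many two sample tests, for instance one for each gene set. The results are then ranked or corrected for multiplicity, so the magnitude of a P-value matters far below the level $0.05$. Given independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ in $\mathbb R^p$, with $N=n+m$, we consider
$$H_0:F=G\quad\text{versus}\quad H_A:F\ne G.$$
Energy distance [23] and maximum mean discrepancy (MMD) [12] both estimate
$$\mathrm{ED}^k(F,G)=2Ek(X,Y)-Ek(X,X')-Ek(Y,Y')$$
for a dissimilarity $k$, and both are usually calibrated by permutation.

Zhu and Shao [25] studied these permutation tests in high dimension. They described alternatives with trivial power and with full power. They also proved asymptotic normality of the permutation distribution, for weakly dependent coordinates when $nm=o(p)$. Further limit theorems and power formulas at a fixed level appear in [6, 11, 24]. For tails of permutation statistics of this type, there are exponential upper bounds [14, 26] and Cramér-type moderate deviation theorems [19]. To our knowledge, none of these results identifies the exponent of a P-value of order $e^{-cN}$ in high dimension. For fixed distributions, such exponents are the subject of Bahadur's theory [2]. We ask three questions.

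1. How small is the permutation P-value when the test is consistent?
2. How far into the tail does the normal approximation give the right order?
3. Can another valid test give a smaller P-value?

Our results are as follows. (i) For $N=o(p)$, the P-value has an explicit exponent, which depends on the metric and the populations through one number (Theorem 3.1). (ii) This exponent separates from that of the normal approximation at a sharp threshold (Corollary 3.1). (iii) For Gaussian shifts, the tests based on Euclidean distance have the minimax exponent among all valid tests (Theorem 3.2).

The starting point is Theorem 3.1 of [25]. There the mean of the permuted statistic is quadratic in the number of exchanged observations, and its fluctuation comes from asymptotically independent pair terms. As a function of the labels, this has the form of a Sherrington–Kirkpatrick Hamiltonian with a planted configuration. The analogy between cuts and spin glasses goes back to [10]. For Gaussian couplings, the free energy of the planted model at the Bayes-optimal temperature is known [15, 9, 3, 18], and we use it as an input.

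The main difficulty is that the $\binom N2$ distances are functions of only $N$ observations. The universality theorems of [5, 7] assume independent couplings, [21] treats weakly correlated functionals of a Gaussian field, and [1] treats the Hopfield model. We prove universality for general kernels, at every temperature and under a fourth moment bound (Theorem 3.3).

### 1.1. Notation

The pooled sample is $(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$. Unless stated otherwise,
$$N\to\infty,\qquad N/p\to0,\qquad n/N\to\theta\in(0,1),$$
and $F,G$ may depend on $p$. We write $|x|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $\mathrm{ent}(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. The array $g=(g_{ij})_{i<j}$ has i.i.d. $N(0,1)$ entries and is independent of the data. Constants $C$ do not depend on $N$ or $p$.

## 2. Interpoint Distance Based Permutation P-Values

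Following [25], let
$$k(z,z')=\varphi\{\bar\psi(z,z')\},\qquad \bar\psi(z,z')=\frac1p\sum_{u=1}^p\psi(z_u,z'_u),$$
where $\psi\ge0$ is symmetric and $\varphi\in C^2(0,\infty)$. With $\psi(x,y)=(x-y)^2$, the choices $\varphi(x)=\sqrt x$, $-e^{-x/(2\gamma^2)}$ and $-e^{-\sqrt x/\gamma}$ give energy distance, Gaussian MMD and Laplacian MMD. The $L^1$ test has $\psi(x,y)=|x-y|$ and $\varphi(x)=x$.

Code the true labels by $s_i=\sqrt{m/n}$ for $i\le n$ and $s_i=-\sqrt{n/m}$ for $i>n$. Then $\sum_is_i=0$ and $|s|^2=N$. Let $\nu$ be the uniform law on the set $\mathbb S$ of rearrangements of $s$. For $\sigma\in\mathbb S$, the permuted statistic is
$$\mathrm{ED}(\sigma)=\sum_{i<j}\Pi_{ij}(\sigma)k(Z_i,Z_j),\qquad 
\Pi_{ij}(\sigma)=\begin{cases}-2/\{n(n-1)\},&\sigma_i,\sigma_j>0,\\ -2/\{m(m-1)\},&\sigma_i,\sigma_j<0,\\ 2/(nm),&\text{otherwise.}\end{cases}$$
The permutation P-value is
$$\widehat P=\nu\{\sigma:\mathrm{ED}(\sigma)\ge \mathrm{ED}(s)\}.$$
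The level-$\alpha$ test of [25] based on all permutations rejects exactly when $\widehat P\le\alpha$.

## 3. P-Value Analysis for Permutation Tests

### 3.1. Local Alternatives

Let $e_x,e_y,e_{xy}$ be the means of $\bar\psi(X,X')$, $\bar\psi(Y,Y')$ and $\bar\psi(X,Y)$. For independent $U,U'$, each with law $F$ or $G$, set
$$\mathcal L(U,U')=\bar\psi(U,U')-E\bar\psi(U,U'),\qquad 
\mathcal K(U,U')=\sqrt p\,\{\mathcal L-E[\mathcal L\mid U]-E[\mathcal L\mid U']\}.$$
Thus $\mathcal K$ is the double centered distance of [25]. The following assumptions apply to every choice of the laws.

**Assumption 1.** The means $e_x,e_y,e_{xy}$ converge to some $e>0$ with $\varphi'(e)>0$, and $E\mathcal L(U,U')^4=O(p^{-2})$.

**Assumption 2.** For some $v>0$ and independent $U_1,\dots,U_4$, the variables $\mathcal K(U_i,U_j)$, $i<j$, converge jointly in distribution to independent $N(0,v)$ variables.

**Assumption 3.** $\sup\{E[\mathcal K(U,U')f(U)h(U')]:\|f(U)\|_2\le1,\ \|h(U')\|_2\le1\}=o(N^{-1/2})$.

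Assumption 2 is the fixed sample central limit theorem assumed in [25], with equal limiting variances. For weakly dependent coordinates, the supremum in Assumption 3 is typically of order $p^{-1/2}$.

Let $D(z)=E\bar\psi(z,Y)-E\bar\psi(z,X)$ and $d=2\varphi(e_{xy})-\varphi(e_x)-\varphi(e_y)$. For $\lambda\in[0,\infty)$, define the local alternative
$$H_{A_\lambda}:\quad
\begin{cases}\theta(1-\theta)\sqrt{Np}\;d\big/\{\varphi'(e)\sqrt v\}\to\sqrt\lambda,\\[2pt]
|e_x-e_{xy}|+|e_y-e_{xy}|=o(N^{-1/2}),\\[2pt]
\operatorname{var}D(X)+\operatorname{var}D(Y)=o(1/(Np)).\end{cases}$$
For $\lambda>0$, the discrepancy $d$ has order $(Np)^{-1/2}$. This lies between the orders $o(N^{-1}p^{-1/2})$ and $1$ of the classes $H_{A_l}$ and $H_{A_c}$ in [25].

**Proposition 3.1.** Let $X$ consist of $p$ consecutive terms of a nondegenerate, strictly stationary, $\kappa$-dependent sequence $(x_u)$, with $\kappa$ fixed and $Ex_0^8<\infty$. Let $Y=^dX+\mu$ with $|\mu|^2\sqrt{N/p}\to c$, and let $\varphi'>0$. Then Assumptions 1–3 and $H_{A_\lambda}$ hold in both of the following cases.

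(i) $\psi(x,y)=(x-y)^2$. Here
$$\lambda=\frac{\theta^2(1-\theta)^2c^2}{\sum_{l\in\mathbb Z}\operatorname{cov}(x_0,x_l)^2}.$$

(ii) $\psi(x,y)=|x-y|$, $\max_u|\mu_u|\to0$, and $x_0$ has a density $f_0\in L^2(\mathbb R)$. Here, with dCov denoting distance covariance,
$$\lambda=\frac{4\theta^2(1-\theta)^2c^2(\int f_0^2)^2}{\sum_{l\in\mathbb Z}\operatorname{dCov}^2(x_0,x_l)}.$$

### 3.2. The Exponent and Its Phase Transition

Let $\xi$ equal $\sqrt{(1-\theta)/\theta}$ with probability $\theta$ and $-\sqrt{\theta/(1-\theta)}$ otherwise. Let $\iota(t)$ be the mutual information between $\xi$ and $\sqrt t\,\xi+\zeta$, where $\zeta\sim N(0,1)$ is independent of $\xi$. For $\theta=1/2$, $\iota(t)=t-E\log\cosh(t+\sqrt t\,\zeta)$. Define
$$I(\lambda)=\min_{0\le q\le1}\Big\{\frac\lambda4(1-q)^2+\iota(\lambda q)\Big\}.$$
Since $\iota$ is increasing, the minimum over $q\ge0$ is the same. The function $I$ is continuous and satisfies $I(\lambda)\le\iota(\lambda)<\mathrm{ent}(\theta)$. As $\lambda\to\infty$, it tends to $\mathrm{ent}(\theta)$, the exponent of the smallest possible P-value.

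**Theorem 3.1.** Under Assumptions 1–3 and $H_{A_\lambda}$,
$$-\frac1N\log\widehat P\ \xrightarrow{P}\ I(\lambda).$$
Hence the permutation test at level $e^{-aN}$ has power tending to $1$ if $a<I(\lambda)$, and to $0$ if $a>I(\lambda)$.

The shape of $I$ is known from work on community detection [3, 4, 18]. We include a short proof of the facts we need.

**Proposition 3.2.** There is $\lambda_c$ with $\min\{1,6\theta(1-\theta)\}\le\lambda_c\le1$ such that $I(\lambda)=\lambda/4$ for $\lambda\le\lambda_c$ and $I(\lambda)<\lambda/4$ for $\lambda>\lambda_c$. Moreover, $\lambda_c=1$ if and only if $2-\sqrt3\le\theta/(1-\theta)\le2+\sqrt3$.

The normal limit in Corollary 3.1 of [25] suggests the approximation
$$\widehat P_{\rm norm}=1-\Phi(z),\qquad z=\frac{nm\sqrt p}{N\varphi'(e)\sqrt{2v}}\,\mathrm{ED}(s).$$

**Corollary 3.1.** Under the conditions of Theorem 3.1, $z/\sqrt N\xrightarrow{P}\sqrt{\lambda/2}$ and
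$$\frac1N\log\frac{\widehat P}{\widehat P_{\rm norm}}\ \xrightarrow{P}\ \frac\lambda4-I(\lambda).$$
The limit is zero for $\lambda\le\lambda_c$ and positive for $\lambda>\lambda_c$.

**Remark 3.1.** Suppose the limiting ratio of the larger sample size to the smaller is at most $2+\sqrt3$. Then the normal approximation has the correct exponent exactly up to $z\sim\sqrt{N/2}$, that is, down to P-values $e^{-N/4+o(N)}$. With greater imbalance it fails earlier. Beyond the threshold it overstates the evidence by a factor exponential in $N$.

### 3.3. Optimality

For $\lambda>0$, let $\mathcal G_\lambda$ consist of the pairs $F=N(\mu_0,I_p)$, $G=N(\mu_0+\mu,I_p)$ with $\theta(1-\theta)|\mu|^2=\sqrt{\lambda p/N}$. A test has level $\alpha$ if its rejection probability is at most $\alpha$ for every common law $F=G$. It need not use distances or permutations.

**Theorem 3.2.** Consider tests of level $e^{-aN}$, and the infimum of their power over $\mathcal G_\lambda$.

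1. **[Attainment]** If $a<I(\lambda)$, this infimum tends to $1$ for the permutation tests based on energy distance, Gaussian MMD and Laplacian MMD.
2. **[Impossibility]** If $a>I(\lambda)$, it tends to $0$ for every test.
3. **[Sharpness of $N=o(p)$]** If instead $N/p\to r\in(0,\infty)$, it tends to $0$ for every test whenever $a>\{\sqrt{\lambda r}-\log(1+\sqrt{\lambda r})\}/(2r)$.

The bound in part 3 is less than $\lambda/4$. So for $0<\lambda\le\lambda_c$, the conclusion of Theorem 3.1 fails at every positive limiting ratio $N/p$.

### 3.4. Universality for Kernel Couplings

The next theorem involves no coordinates. Let $Z_1,\dots,Z_N$ be independent points of a standard Borel space, each with law $P_1$ or $P_2$, and put $P_0=(P_1+P_2)/2$. Let $J$ be a symmetric kernel, $T$ its integral operator on $L^2(P_0)$, and $J_{ij}=J(Z_i,Z_j)$. All of these may depend on $N$. Define
$$\rho=\|T\|_{\rm op},\qquad \tau=\sup_{|f|\le1}\int\Big|\int\{J(z,z')^2-1\}f(z')P_0(dz')\Big|P_0(dz).$$

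**Theorem 3.3.** Suppose that
$$\iint J^4\,dP_0\,dP_0=O(1),\qquad \sqrt N\rho\to0,\qquad\tau\to0.\tag{1}$$
Fix $L,\beta>0$. Let $\nu_N$ be any finitely supported law on $[-L,L]^N$, and let $u_\sigma:\mathbb R\to\mathbb R$ be any $\beta$-Lipschitz functions, all nonrandom. For an array $a$, put
$$\Lambda(a)=\log\int\exp\Big\{u_\sigma\Big(N^{-1/2}\sum_{i<j}a_{ij}\sigma_i\sigma_j\Big)\Big\}\nu_N(d\sigma).$$
Then $\Lambda(J)-\Lambda(g)=o_P(N)$.

**Remark 3.2.** Nonlinear $u_\sigma$ let us count the configurations above a given energy, which is what a P-value requires. The condition on $\rho$ cannot be relaxed to $\sqrt N\rho=O(1)$, as one sees by adding $N^{-1/2}$ to $J$. The theorem also covers kernels unrelated to distances. One example is the Legendre symbol of $z-z'$ under the uniform law on $\mathbb F_q$, with $q\equiv1 \pmod 4$ prime and $N=o(q)$.

## 4. Discussion and Conclusion

Under $H_{A_\lambda}$, the negative logarithm of the permutation P-value is, to first order, the information that a Gaussian version of the distance matrix carries about the labels. The metric enters only through $\lambda$, so Proposition 3.1 also compares the $L^1$ and $L^2$ tests at exponentially small levels.

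The results have two limitations. They are logarithmic, and do not assert that $\widehat P/\widehat P_{\rm norm}\to1$ below the threshold. They also require equal limiting variances in Assumption 2. Unequal variances suggest a two-species spin glass, to which the Bayes identity in Lemma A.2 does not apply. We leave that case open.

## Appendix A. Technical Details

### A.1. Proof of Proposition 3.1

Split the coordinates into residue classes modulo $\kappa+1$. Rosenthal's inequality in each class gives $E\mathcal L^4=O(p^{-2})$.

Write $\mathcal K=p^{-1/2}\sum_u\phi_u(U_u,U'_u)$, where $\phi_u$ is the double centered $\psi$. If $\mu=0$, Assumption 2 follows from the central limit theorem for stationary $\kappa$-dependent vectors, because summands from distinct pairs are uncorrelated at all lags. The variance is $v=4\sum_l\operatorname{cov}(x_0,x_l)^2$ in (i) and $v=\sum_l\operatorname{dCov}^2(x_0,x_l)$ in (ii). In (i), the shift does not change $\mathcal K$. In (ii), it changes $\phi_u$ by at most $4|\mu_u|$, and hence changes $\mathcal K$ by $O(|\mu|/\sqrt p)=o(1)$ in $L^2$.

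For Assumption 3, let $f_u=E[f(U)\mid U_u]-Ef(U)$ and define $h_u$ likewise. Bessel's inequality in each residue class gives $\sum_u\|f_u\|_2^2\le\kappa+1$, and the same holds for $h$. Therefore
$$E[\mathcal Kfh]=p^{-1/2}\sum_uE[\phi_uf_uh_u]\le Cp^{-1/2}=o(N^{-1/2}).$$

The $u$th summand of $pD$ has variance $O(\mu_u^2)$ under both laws. Thus $\operatorname{var}D=O(|\mu|^2/p^2)=o(1/(Np))$.

Finally, $e_x=e_y=e>0$. In (i), $e_{xy}-e=|\mu|^2/p$. In (ii), $x_0-x_0'$ has a continuous symmetric density with value $\int f_0^2$ at zero, so
$$E|x_0-x_0'-t|-E|x_0-x_0'|=t^2\textstyle\int f_0^2+o(t^2).$$
Hence $e_{xy}-e=\{\int f_0^2+o(1)\}|\mu|^2/p$. Substituting into $d=\{2\varphi'(e)+o(1)\}(e_{xy}-e)$ gives the stated values of $\lambda$. ∎

### A.2. Proof of Theorem 3.1

We use Theorem 3.3, which is proved independently in A.5. For an array $a$, define
$$H^a_\lambda(\sigma)=N^{-1/2}\sum_{i<j}\sigma_i\sigma_j\big(\sqrt{\lambda/N}\,s_is_j+a_{ij}\big).$$
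With $R(\sigma)=\sigma^Ts/N$, we have, uniformly on $\mathbb S$,
$$H^a_\lambda=H^a_0+\sqrt\lambda\,NR^2/2+O(1).\tag{2}$$
Attach to each observation the name of its population. Then $J=-\mathcal K/\sqrt v$ is a single symmetric kernel on $\{1,2\}\times\mathbb R^p$.

**Lemma A.1.** This kernel satisfies (1). With $c_N=nm\sqrt p/\{2\varphi'(e_{xy})\sqrt{Nv}\}$,
$$\max_{\sigma\in\mathbb S}|c_N\mathrm{ED}(\sigma)-H^J_\lambda(\sigma)|=o_P(N).$$

*Proof.* Assumptions 1 and 3 give the first two conditions in (1). For the third, let $M=J^2\wedge t-E(\zeta^2\wedge t)$. The fourth power of the operator norm of $M$ is at most
$$E[M(U_1,U_2)M(U_2,U_3)M(U_3,U_4)M(U_4,U_1)],$$
where the $U_i$ are i.i.d. with law $P_0$. This tends to zero by Assumption 2. The $L^1$ norm of $J^2-1-M$ is at most $C/t$, so $\tau\to0$.

We use two properties of the weights. First, $-(nm/2)\Pi_{ij}(\sigma)=\sigma_i\sigma_j+O(1/N)$. Second, $\sum_{i<j}\Pi_{ij}(\sigma)(a_i+a_j)=0$ for every vector $(a_i)$. Write $\equiv$ for equality up to arrays of the form $a_i+a_j$. By the first property, we may also discard from $\sqrt p\,k(Z_i,Z_j)$ any array whose absolute sum is $o_P(N^{3/2})$.

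Let $e_{ij}=E\bar\psi(Z_i,Z_j)$ and $\mathcal L_{ij}=\mathcal L(Z_i,Z_j)$. We have $P(\max|\mathcal L_{ij}|>e/2)\le CN^2/p^2\to0$. Outside this event,
$$k(Z_i,Z_j)=\varphi(e_{ij})+\varphi'(e_{xy})\mathcal L_{ij}+O\big(\mathcal L_{ij}^2+|e_{ij}-e_{xy}||\mathcal L_{ij}|\big).$$
After multiplication by $\sqrt p$, the remainders have absolute sum $O_P(N^2/\sqrt p)+o_P(N^{3/2})=o_P(N^{3/2})$.

Let $t_i=1\{i>n\}=m/N-s_i\sqrt{nm}/N$ and $D_i=D(Z_i)-E[D(Z_i)]$. Then
$$\varphi(e_{ij})\equiv-d\,t_it_j\equiv-\frac{nm}{N^2}\,d\,s_is_j,\qquad \mathcal L_{ij}\equiv p^{-1/2}\mathcal K(Z_i,Z_j)+t_jD_i+t_iD_j.$$
The terms containing $D_i$ or $D_j$ can be discarded, since $\sqrt p\,E|D_i|=o(N^{-1/2})$. What remains of $-\sqrt p\,k(Z_i,Z_j)/\{\varphi'(e_{xy})\sqrt v\}$ is
$$\{\sqrt\lambda+o(1)\}N^{-1/2}s_is_j+J_{ij}.$$
The $O(1/N)$ error in the weights then contributes $O_P(\sqrt N)$ to $c_N\mathrm{ED}(\sigma)$, uniformly in $\sigma$. ∎

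**Lemma A.2.** For every $\lambda\ge0$:

(i) $N^{-1}\log\int e^{\sqrt\lambda H^g_\lambda}d\nu\xrightarrow{P}\lambda/2-I(\lambda)$.

(ii) For each $\epsilon>0$ there is $\eta>0$ such that, with probability tending to one,
$$\nu\{H^g_\lambda\ge N(\sqrt\lambda/2+\eta)\}\ge e^{-N(I(\lambda)+\epsilon)}.$$

*Proof.* (i) The case $\lambda=0$ is trivial. Let $V(x)=\sqrt{\lambda/N}(x_ix_j)_{i<j}$, and let $\boldsymbol\xi$ consist of $N$ independent copies of $\xi$. Theorem 1 and equation (7) of [18] state that the mutual information between $\boldsymbol\xi$ and $V(\boldsymbol\xi)+g$ is $NI(\lambda)+o(N)$.

To fix the label counts, let $\mathcal I(x)$ be the mutual information when the input is a uniform rearrangement $\pi x$ of a given vector $x$. Then
$$\mathcal I(x)=-E_g\log E_\pi\exp\big\{\langle g,V(\pi x)-V(x)\rangle-|V(\pi x)-V(x)|^2/2\big\}.$$
Regard $g$ as a symmetric matrix with zero diagonal. For vectors with bounded entries,
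$$|V(x)|\le C\sqrt N,\quad |V(x)-V(x')|\le C|x-x'|,\quad |\langle g,V(x)-V(x')\rangle|\le C\|g\|_{\rm op}|x-x'|.$$
Since $E\|g\|_{\rm op}\le C\sqrt N$, it follows that $|\mathcal I(x)-\mathcal I(x')|\le C\sqrt N|x-x'|$.

Conditioning on the number of positive entries of $\boldsymbol\xi$ changes the mutual information by at most $\log(N+1)$, so $E\mathcal I(\boldsymbol\xi)=NI(\lambda)+o(N)$. The decreasing rearrangement of $\boldsymbol\xi$ has mean distance $o(\sqrt N)$ from $s$. Hence $\mathcal I(s)=NI(\lambda)+o(N)$.

Because $|V|$ is constant on $\mathbb S$,
$$\mathcal I(s)=E\Big[\sqrt\lambda H^g_\lambda(s)-\log\int e^{\sqrt\lambda H^g_\lambda}d\nu\Big].$$
The first term has mean $\lambda N/2+O(1)$. The logarithm has variance $O(N)$ by the Gaussian Poincaré inequality. This proves (i).

(ii) Choose $\lambda'>\lambda$ with $I(\lambda')<I(\lambda)+\epsilon/2$. By symmetry we may take $s$ uniform on $\mathbb S$. Given the observation $\mathbf Y=(\sqrt{\lambda'/N}s_is_j+g_{ij})_{i<j}$, its posterior law is proportional to $e^{\sqrt{\lambda'}H^g_{\lambda'}}d\nu$.

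A posterior draw $\sigma$ satisfies $(\sigma,\mathbf Y)=^d(s,\mathbf Y)$, which is the Nishimori identity [20]. Moreover, $H^g_{\lambda'}(\sigma)$ is a function of $(\sigma,\mathbf Y)$, and $H^g_{\lambda'}(s)=\sqrt{\lambda'}N/2+O_P(\sqrt N)$. So the set
$$\mathcal E=\{\sigma:|H^g_{\lambda'}(\sigma)-\sqrt{\lambda'}N/2|\le N^{3/4}\}$$
has posterior mass $1-o_P(1)$. Together with (i), this gives $\nu(\mathcal E)=\exp\{-NI(\lambda')+o_P(N)\}$.

For $0<c<1/4$, the set $\{R^2>1-c\}$ lies in the two balls of radius $\sqrt{2cN}$ around $\pm s$. Two elements of $\mathbb S$ in the same ball differ in at most $2cN$ places. This set therefore has $\nu$-measure at most $\exp\{N(\mathrm{ent}(2c)-\mathrm{ent}(\theta))+o(N)\}$. Since $I(\lambda')<\mathrm{ent}(\theta)$, this is negligible relative to $\nu(\mathcal E)$ when $c$ is small.

On $\mathcal E\cap\{R^2\le1-c\}$, equation (2) gives
$$H^g_\lambda\ge\sqrt\lambda N/2+c(\sqrt{\lambda'}-\sqrt\lambda)N/2-o(N).$$
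Take $\eta=c(\sqrt{\lambda'}-\sqrt\lambda)/4$. ∎

**Lemma A.3.** Let $J$ satisfy (1), with the $J_{ij}$, $i<j$, centered and uncorrelated. If a statistic $Q$ satisfies $\max_{\mathbb S}|Q-H^J_\lambda|=o_P(N)$, then
$$-N^{-1}\log\nu\{Q\ge Q(s)\}\xrightarrow{P}I(\lambda).$$

*Proof.* Since $\operatorname{var}H^J_\lambda(s)=O(N)$, we have $Q(s)=\sqrt\lambda N/2+o_P(N)$. Put $m_\sigma=H^J_\lambda(\sigma)-H^J_0(\sigma)$, which is nonrandom. Apply Markov's inequality, Theorem 3.3 with $u_\sigma(y)=\sqrt\lambda(y+m_\sigma)$, and Lemma A.2(i). This gives
$$\nu\{Q\ge Q(s)\}\le e^{-\lambda N/2+o_P(N)}\int e^{\sqrt\lambda H^J_\lambda}d\nu=e^{-NI(\lambda)+o_P(N)}.$$

For the lower bound, take $\epsilon,\eta$ as in Lemma A.2(ii), and set
$$u_\sigma(y)=-\beta\{N(\sqrt\lambda/2+\eta)-y-m_\sigma\}_+,\qquad\beta=2(I(\lambda)+3\epsilon)/\eta.$$
With probability tending to one, $\Lambda(g)\ge-N(I(\lambda)+\epsilon)$. Theorem 3.3 then gives, with probability tending to one,
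$$e^{-N(I(\lambda)+2\epsilon)}\le e^{\Lambda(J)}\le\nu\{H^J_\lambda\ge N(\sqrt\lambda+\eta)/2\}+e^{-N(I(\lambda)+3\epsilon)}.$$
The set on the right is contained in $\{Q\ge Q(s)\}$ with probability tending to one. Let $\epsilon\to0$. ∎

Double centering makes the $\mathcal K(Z_i,Z_j)$ centered and uncorrelated. Theorem 3.1 follows from Lemmas A.1 and A.3. ∎

### A.3. Proof of Proposition 3.2 and Corollary 3.1

Observe $t\xi+B_t$, where $B$ is a Brownian motion independent of $\xi$. Let $M_t$ and $V_t$ be the posterior mean and variance of $\xi$, and put $r(t)=EM_t^2=1-EV_t$. The identity $\iota'=(1-r)/2$ of [13] gives, for $\lambda>0$,
$$\frac\lambda4-I(\lambda)=\sup_{t\ge0}\Big\{\frac12\int_0^tr-\frac{t^2}{4\lambda}\Big\}.$$
The dichotomy therefore holds with $1/\lambda_c=\sup_{t>0}2t^{-2}\int_0^tr$.

Put $b=1/\{\theta(1-\theta)\}$. Since $\xi$ takes two values, $V_t=V(M_t)$ for a quadratic $V$ with $V''=-2$ and $(V')^2=b-4V$. The filtering equation is $dM_t=V_t\,dW_t$ for a Brownian motion $W$. Itô's formula gives
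$$r'=EV_t^2,\qquad r''=bEV_t^2-6EV_t^3\le r'(b-6r').$$
The inequality uses $(EV_t^2)^2\le EV_t\,EV_t^3$ and $EV_t\le1$.

As $r(0)=0$ and $r'(0)=1$, we obtain $\lambda_c\le1$ and $r'\le\max(1,b/6)$. Thus $\lambda_c\ge\min(1,6/b)$. If $b>6$, then $r''(0)=b-6>0$, and so $\lambda_c<1$. The condition $b\le6$ is equivalent to the stated range of $\theta/(1-\theta)$.

For the corollary, $z=\{1+o(1)\}\sqrt{2/N}\,c_N\mathrm{ED}(s)$, and $c_N\mathrm{ED}(s)=\sqrt\lambda N/2+o_P(N)$ by A.2. Hence $\log\widehat P_{\rm norm}=-\lambda N/4+o_P(N)$. ∎

### A.4. Proof of Theorem 3.2

**1.** Distances are translation invariant. Proposition 3.1(i) and Theorem 3.1 therefore apply along every sequence of pairs in $\mathcal G_\lambda$.

**2.** We use a likelihood ratio argument in the spirit of [17]. Let $w$ be uniform on the sphere $|w|^2=nm|\mu|^2/N^2=\{\sqrt\lambda+o(1)\}\sqrt{p/N}$. Let $P_\sigma$ be the law of the data $Z_i=\sigma_iw+\zeta_i$, where the $\zeta_i$ are i.i.d. $N(0,I_p)$ and independent of $w$. Then $P_s$ is a mixture of alternatives in $\mathcal G_\lambda$.

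The density of $P_\sigma$ relative to standard Gaussian data is an increasing function of $Q(\sigma)=|\sum_i\sigma_iZ_i|^2$, and the function is the same for all $\sigma\in\mathbb S$. With $\bar P=\int P_\sigma\,\nu(d\sigma)$ and $P^*=\nu\{Q\ge Q(s)\}$, it follows that $dP_s/d\bar P\le1/P^*$.

Let $J_{ij}=\zeta_i^T\zeta_j/\sqrt p$, which satisfies the conditions of Lemma A.3 by A.1 and Lemma A.1. Under $P_s$, expanding the square gives
$$\frac{Q(\sigma)-Np}{2\sqrt{Np}}=H^J_\lambda(\sigma)+o(N)+\frac{\sigma^Ts\sum_i\sigma_iw^T\zeta_i}{\sqrt{Np}}+\frac{\sum_i\sigma_i^2(|\zeta_i|^2-p)}{2\sqrt{Np}}.$$
Uniformly in $\sigma$, the last two terms are $O_P(N(N/p)^{1/4})$ and $O_P(\sqrt N)$. By Lemma A.3, $-N^{-1}\log P^*\to I(\lambda)$ in $P_s$-probability.

Given $w$, consider the null law $F=G=(n/N)N(s_1w,I_p)+(m/N)N(s_Nw,I_p)$. With probability at least $1/(N+1)$, exactly $n$ observations come from the first component. On that event the component labels are uniform on $\mathbb S$. Averaging over $w$ gives $\bar P(\text{reject})\le(N+1)e^{-aN}$. For $I(\lambda)<a'<a$, we conclude that
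$$P_s(\text{reject})\le P_s(P^*<e^{-a'N})+(N+1)e^{(a'-a)N}\to0.$$

**3.** The most powerful test of $F=G=N(0,I_p)$ against $P_s$ rejects for large $Q(s)$. Under this null, $Q(s)/N\sim\chi^2_p$. Under $P_s$, $Q(s)/(Np)\to1+t$ in probability, where $t=\sqrt{\lambda r}$.

Cramér's theorem gives $P\{\chi_p^2\ge p(1+t')\}=\exp[-p\{t'-\log(1+t')\}/2+o(p)]$ for $t'>0$. For the stated $a$, the critical value for $Q(s)/(Np)$ therefore eventually exceeds $1+t'$ for some fixed $t'>t$. The power tends to zero. ∎

### A.5. Proof of Theorem 3.3

We replace the couplings of one observation at a time by Gaussian variables. Two lemmas are needed. Both must hold uniformly over coefficient vectors, because the relevant configurations depend on the data.

Write $\|\cdot\|$ for the norm of $L^2(P_0)$ or $L^2(P_0\otimes P_0)$, and note that $P_1,P_2\le2P_0$. Put
$$J_j=J(\cdot,Z_j),\qquad S_x=N^{-1/2}\sum_jx_jJ_j,\qquad \ell_i(x)=N^{-1/2}\sum_{j\ne i}J_{ij}x_j,$$
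$$R_\delta=\sup_{x\in[-1,1]^N}\ \max_{|A|\le\delta N}\ \frac1N\sum_{i\in A}|\ell_i(x)|.$$

**Lemma A.4.** With suprema over $x\in[-1,1]^N$, and for fixed $\delta\in(0,1]$ and $t\ge1$:

(i) $E\sup_x\big|\|S_x\|^2-|x|^2/N\big|\to0$;

(ii) $\|R_\delta\|_2\le C\sqrt\delta+o(1)$;

(iii) $E\sup_xN^{-1}\sum_i(|\ell_i(x)|-t)_+\le Ct^{-1/3}+o(1)$;

(iv) $E\sup_x\sum_i\ell_i(x)^2\le CN^{7/4}$.

*Proof.* We adapt the cut norm sampling argument of [22]. Let $\varepsilon_j$ be independent random signs. For a class of functions $y$, symmetrization and the contraction principle [16, Theorem 4.12] give
$$\Big\|\sup_y\sum_j|y(Z_j)|\Big\|_2\le2N\sup_y\int|y|\,dP_0+4\Big\|\sup_y\Big|\sum_j\varepsilon_jy(Z_j)\Big|\Big\|_2.\tag{3}$$

Let $M$ be a kernel and $B\subset[-1,1]^N$ a finite set. By decoupling [8, Theorem 3.1.1], the $L^2$ norm of any seminorm of $(M(Z_i,Z_j))_{i\ne j}$ is at most a universal constant times that for $(M(Z_i,Z'_j))_{i\ne j}$. Here $Z'$ is an independent copy of the sample. Restore the diagonal, and apply (3) to $Z'$ conditionally on $Z$, with $y_b=\sum_ib_iM(Z_i,\cdot)$. Bounding the last term of (3) by Cauchy–Schwarz in $i$, we obtain
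$$\Big\|\max_{b\in B}\sum_j\Big|\sum_{i\ne j}b_iM(Z_i,Z_j)\Big|\Big\|_2\le CN\Big\|\max_{b\in B}\int|y_b|\,dP_0\Big\|_2+CN\big(1+\max_{b\in B}|b|\big)\|M\|.\tag{4}$$

(i) Take $B=\{\pm1\}^N$ and let $M$ be the kernel of $T^2$. Then $M(Z_i,Z_j)=\int J_iJ_j\,dP_0$ and $\|M\|\le\rho\|J\|\le C\rho$. Also
$$\max_b\int|y_b|\,dP_0=\sup_{|f|\le1}\sum_i|T^2f(Z_i)|,$$
and by (3) this has $L^2$ norm at most $2N\rho^2+C\sqrt N\rho$. So the right side of (4) is $O(N^2\rho^2+N^{3/2}\rho)=o(N)$. This bounds the off-diagonal part of $N\|S_x\|^2$ uniformly in $x$. For the diagonal part, $E\big|\|J_j\|^2-1\big|\le2\tau\to0$.

(ii) Take $M=J$, and let $B$ consist of the vectors in $\{0,\pm1\}^N$ with at most $\delta N$ nonzero entries. By duality, the left side of (4) is $N^{3/2}\|R_\delta\|_2$. Since $y_b=\sqrt NS_b$, part (i) gives the bound.

(iii) If $R_1\le t\delta$, then for each $x$ at most $\delta N$ indices satisfy $|\ell_i(x)|>t$. The supremum is therefore at most $R_\delta+R_1^2/(t\delta)$. Take $\delta=t^{-2/3}$.

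(iv) The supremum is at most $NR_1\max_iN^{-1/2}\sum_{j\ne i}|J_{ij}|$. By the fourth moment bound, this maximum has $L^4$ norm $O(N^{3/4})$. Apply (ii) and Cauchy–Schwarz. ∎

**Lemma A.5.** For every fixed $L$ and $a\in\{1,2\}$,
$$\sup_{x\in[-L,L]^N}\Big|\int e^{\mathrm iS_x}dP_a-e^{-|x|^2/(2N)}\Big|\xrightarrow{P}0.$$

*Proof.* Choose $\eta_N\to0$ so slowly that $q_N=8N\rho^2/\eta_N^2+8\tau/\eta_N\to0$. Fix $x$ and put $S^0=0$. For $j=1,\dots,N$, *keep* the index $j$ if
$$\Big|\int J_je^{\mathrm iS^{j-1}}dP_a\Big|\le\frac{\eta_N}{\sqrt N}\quad\text{and}\quad\Big|\int(J_j^2-1)e^{\mathrm iS^{j-1}}dP_a\Big|\le\eta_N.$$
If $j$ is kept, set $S^j=S^{j-1}+x_jJ_j/\sqrt N$. Otherwise *drop* it and set $S^j=S^{j-1}$.

The function $e^{\mathrm iS^{j-1}}dP_a/dP_0$ is bounded by 2 and is determined by $Z_1,\dots,Z_{j-1}$. Given these observations, the first integral has absolute second moment at most $8\rho^2$, and the second has absolute mean at most $8\tau$. So $j$ is dropped with conditional probability at most $q_N$. For fixed $\delta\in(0,L)$, at least $\delta N$ indices are dropped with probability at most $2^Nq_N^{\delta N}$.

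Since $q_N\to0$, we may take a union bound over the grid $(\delta\mathbb Z\cap[-L,L])^N$. With probability tending to one, fewer than $\delta N$ indices are dropped at every grid point. We work on this event.

Let $\chi_j=\int e^{\mathrm iS^j}dP_a$. For a kept index, Taylor's formula gives
$$\Big|\chi_j-\Big(1-\frac{x_j^2}{2N}\Big)\chi_{j-1}\Big|\le\frac{C\eta_N}N+\frac C{N^{3/2}}\int|J_j|^3dP_0.$$
These bounds do not depend on $x$, and their sum over $j$ is $o_P(1)$. Hence $\chi_N=e^{-|x|^2/(2N)}+O(\delta)+o_P(1)$, uniformly on the grid.

Now let $x'\in[-L,L]^N$, and let $x$ be a grid point within $\delta$ of it in each coordinate. Then $S_{x'}-S^N=S_b$ for some $b\in[-L,L]^N$ with $|b|^2\le(\delta^2+L^2\delta)N$. By Lemma A.4(i), $\int|S_b|\,dP_a\le C\sqrt\delta+o_P(1)$, uniformly in $x'$. Let $\delta\to0$. ∎

*Proof of Theorem 3.3.* For $A\subset\{1,\dots,N\}$, let $\Lambda_A$ be the value of $\Lambda$ at the array that equals $J_{ij}$ when $i,j\in A$ and $g_{ij}$ otherwise. For $i\in A$, obtain $\Lambda_{A,i}$ by setting to zero the entries joining $i$ to $A\setminus\{i\}$. Let $\langle\cdot\rangle_A$ and $\langle\cdot\rangle_{A,i}$ be the corresponding Gibbs averages, that is, averages over $\sigma$ with weights proportional to the integrand of $\Lambda$.

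Let $H_{A,i}(\sigma)$ be the argument of $u_\sigma$ in $\Lambda_{A,i}$, and put
$$\omega_\sigma(y)=u_\sigma(H_{A,i}(\sigma)+\sigma_iy)-u_\sigma(H_{A,i}(\sigma)),\qquad y(\sigma)=N^{-1/2}\sum_{j\in A\setminus\{i\}}J_{ij}\sigma_j.$$
Define $y^g(\sigma)$ in the same way with $g_{ij}$ in place of $J_{ij}$. The function $\omega_\sigma$ vanishes at zero and is $K$-Lipschitz, where $K=\beta L$. We have
$$\Delta:=\Lambda_A-\Lambda_{A,i}=\log\langle e^{\omega_\sigma(y)}\rangle_{A,i},\qquad \Delta^g:=\Lambda_{A\setminus\{i\}}-\Lambda_{A,i}=\log\langle e^{\omega_\sigma(y^g)}\rangle_{A,i}.$$
Let $\mathcal F$ be generated by all observations and Gaussian entries except $Z_i$ and $(g_{ij})_{j\in A\setminus\{i\}}$. Both $\omega_\sigma$ and $\langle\cdot\rangle_{A,i}$ are $\mathcal F$-measurable.

*Step 1: truncated increments.* Fix $t>0$, and set
$$W=\langle e^{\omega_\sigma(y)\wedge t}\rangle_{A,i},\qquad W^g=\langle e^{\omega_\sigma(y^g)\wedge t}\rangle_{A,i}.$$
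For fixed $r$ and configurations $\sigma^1,\dots,\sigma^r$, compare the laws of $(y(\sigma^l))_{l\le r}$ and $(y^g(\sigma^l))_{l\le r}$ given $\mathcal F$. Their characteristic functions at $\alpha\in\mathbb R^r$ are the two terms in Lemma A.5, with $x_j=1\{j\in A\setminus\{i\}\}\sum_l\alpha_l\sigma^l_j$.

The Gaussian laws have bounded covariances, so they lie in a weakly compact family. By Lemma A.5 and Lévy's continuity theorem, the bounded Lipschitz distance between the two laws is $o_P(1)$, uniformly in $A,i,\sigma^1,\dots,\sigma^r$. The function $\prod_l\exp\{\omega_{\sigma^l}(y_l)\wedge t\}$ is bounded and Lipschitz, with constants depending only on $r,t,K$. Consequently $EW^r-E(W^g)^r\to0$, uniformly in $A$ and $i$.

By Jensen's inequality, $-K\langle|y|\rangle_{A,i}\le\log W\le t$. Conditioning on $\mathcal F$ and using Lemma A.4(i) gives
$$E\langle y^2\rangle_{A,i}\le C.\tag{5}$$
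The same bounds hold for $W^g$. Thus replacing $\log w$ by $\log(w\vee\epsilon)$ changes $E\log W$ and $E\log W^g$ by at most $C/\log(1/\epsilon)$. Approximating $\log(w\vee\epsilon)$ by polynomials on $[0,e^t]$, we obtain
$$\max_{A,i}|E\log W-E\log W^g|\to0.\tag{6}$$

*Step 2: removing the truncation.* The variable $y$ need not have exponential moments. We therefore use the Gibbs measure that includes observation $i$:
$$0\le\Delta-\log W=-\log\langle e^{-(\omega_\sigma(y)-t)_+}\rangle_A\le\langle(K|y|-t)_+\rangle_A.$$
This measure does not depend on $i$, and $y(\sigma)=\ell_i(\sigma1_A)$. Lemma A.4(iii) gives, for large $t$ and uniformly in $A$,
$$\sum_{i\in A}E(\Delta-\log W)\le N\{Ct^{-1/3}+o(1)\}.\tag{7}$$

On the Gaussian side,
$$0\le\Delta^g-\log W^g\le\big\langle e^{K|y^g|}1\{K|y^g|>t\}\big\rangle_{A,i}\,\big\langle e^{K|y^g|}\big\rangle_{A,i}.$$
Given $\mathcal F$, each $y^g(\sigma)$ is centered normal with variance at most $L^2$. By Cauchy–Schwarz, the expectation of the right side tends to zero as $t\to\infty$, uniformly in $N,A,i$.

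*Step 3: summation.* Let $b_r$ be the average of $E\Lambda_A$ over the sets $A$ of size $r$. Then $b_r-b_{r-1}$ is the average of $E(\Delta-\Delta^g)$ over these sets and over $i\in A$. Fix $\delta>0$. Apply (6), (7) and the Gaussian bound, letting first $N\to\infty$ and then $t\to\infty$. This gives $\max_{r>\delta N}|b_r-b_{r-1}|\to0$.

For $|A|\le\delta N$, the Lipschitz property gives
$$|\Lambda_A-\Lambda_\emptyset|\le CNR_\delta+C\delta\sqrt N\|g\|_{\rm op}.$$
By Lemma A.4(ii), $\limsup|b_N-b_0|/N\le C\sqrt\delta$. Letting $\delta\to0$ proves $E\Lambda(J)-E\Lambda(g)=o(N)$.

*Step 4: concentration.* Take $A=\{1,\dots,N\}$. Jensen's inequality gives $-K\langle|y|\rangle_{A,i}\le\Delta\le K\langle|y|\rangle_A$. Since $\Lambda_{A,i}$ does not depend on $Z_i$, the Efron–Stein inequality, (5) and Lemma A.4(iv) yield
$$\operatorname{var}\Lambda(J)\le\sum_iE(\Lambda_A-\Lambda_{A,i})^2=O(N^{7/4}).$$
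The Gaussian Poincaré inequality gives $\operatorname{var}\Lambda(g)=O(N)$. Together with Step 3, this proves the theorem. ∎
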